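# Smoothed Penalty Methods for a Class of Stochastic Mathematical Programs with Complementarity Constraints: Feasibility and Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the here-and-now stochastic program with linear complementarity constraints and recourse. The smoothed penalty methods of Lin and Fukushima yield a stationary point if there are finitely many scenarios and the limit happens to be feasible. We give two methods whose accumulation points are feasible whichever approximate stationary points of the subproblems are chosen, for any distribution with finite second moments.

The first method requires jointly semimonotone scenario matrices and deterministic constraints that allow the lower-level variables to be decreased. This matrix condition is necessary for every penalty of fixed shape. The second method allows arbitrary matrices and smooth constraints, given one feasible point.

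If the inequality constraints are convex and the equality constraints affine, the accumulation points are weakly stationary without a constraint qualification. For the second method, this needs twice continuously differentiable data and approximate second-order points. With such data and points, finitely many scenarios, bounded iterates and a linear independence condition, convexity is unnecessary: the penalty parameter stays bounded, and every accumulation point is stationary in the sense of Lin and Fukushima, hence B-stationary.

**Key Words.** stochastic mathematical program with complementarity constraints, here-and-now model, smoothed penalty method, semimonotone matrix, feasibility, stationarity.

## 1 Introduction

Stochastic mathematical programs with equilibrium constraints (SMPECs) describe hierarchical decisions with random data. In the here-and-now model, both levels decide before the data are observed, and a recourse variable pays for the resulting error. Lin and Fukushima [13] treat the problem

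$$\begin{array}{ll}\text{minimize}& f(x,y)+E[d^Tz(\omega)]\\ \text{subject to}& g(x,y)\le0,\quad h(x,y)=0,\\ &0\le y\perp N(\omega)x+M(\omega)y+q(\omega)+z(\omega)\ge0,\\ &z(\omega)\ge0,\quad\omega\in\Omega,\end{array}\tag{1.1}$$

where $x\in\Re^n$, $y\in\Re^m$, $d>0$, and $f,g,h$ are continuously differentiable. For finite $\Omega$ they propose two smoothed penalty methods, SP-I and SP-II. Their main results [13, Theorems 4.3 and 4.5] show that an accumulation point is stationary *provided that it is feasible*, with the Mangasarian-Fromovitz constraint qualification (MFCQ) also assumed for SP-I. Section 2 shows that feasibility can fail for every value of the penalty parameter.

Sampling methods for continuous distributions were developed in [12, 14] and, for a related model, in [15]. The feasibility proviso persists even in the deterministic theory. The elastic mode of Anitescu, Tseng and Wright [3], run with exact second-order points, reaches a strongly stationary point unless its accumulation points are infeasible or violate the MPEC linear independence constraint qualification (MPEC-LICQ). Birgin and Martínez [4] obtain strong stationarity at feasible limit points satisfying MPEC-LICQ. The smoothed method of Wang, Themelis and Patrinos [21] may end at an approximate stationary point of a feasibility problem. Anitescu [2] secures feasibility under a mixed P property. As Dolgopolik [6] observes, infeasible stationary points are usually excluded by assuming a constraint qualification at every infeasible point.

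In this paper feasibility becomes a conclusion. As in [13], each iteration treats one smooth subproblem, and nothing is assumed about the starting point of the solver or the objective value it attains.

- Method I multiplies the penalty by a linear weight. When the deterministic constraints allow $y$ to be decreased, Theorems 4.1 and 4.2 identify exactly the matrices for which first-order stationarity then forces feasibility.
- Method II weights and truncates the penalty, using one known feasible point. Theorem 4.3, our main result, gives feasibility for arbitrary matrices. With second-order points, finitely many scenarios and bounded iterates, it gives the conclusion of [13] under a linear independence condition that concerns feasible points only.

Several ingredients have precedents. A known feasible point is used by Lucidi [17] to construct an exact penalty function, and by Lu and Zhang [16] to bound the values that the subproblem solver may return. Our truncation is a smooth substitute for the latter safeguard. Turning unavoidable critical points into saddles is the idea behind navigation functions [11]. The last step in the proof of Theorem 4.3 adapts the negative curvature argument of [3].

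Deterministic methods that search over branches [8, 18] reach B-stationary points without MPEC-LICQ. They are of a different kind, and we do not subsume their results.

We write $w=(x,y)$ and $t_+=\max\{t,0\}$. The norm is Euclidean unless indicated, $\mathbf 1$ is the vector of ones, and $e_i$ is the gradient of $w\mapsto y_i$. The Bouligand tangent cone of a set $A$ at $w$ is $T_A(w)$. The letter $C$ denotes positive constants independent of the iteration number.

## 2 Examples

Put $F(w,\omega):=N(\omega)x+M(\omega)y+q(\omega)$. If $\Omega=\{\omega_1,\dots,\omega_L\}$, with probabilities $p_\ell>0$, let $F_{\ell i}:=F_i(\cdot,\omega_\ell)$. The methods of [13] smooth the function

$$f+\theta+\bar\rho\,\delta_0,\qquad \theta:=\sum_i d_iE[(-F_i)_+],\qquad \delta_0:=\sum_{\ell,i}(y_iF_{\ell i})_+ .\tag{2.1}$$

The smoothed functions converge locally uniformly. Hence every strict local minimizer of (2.1) is a limit of local minimizers of the subproblems. In the following examples, $x$, $g$ and $h$ are absent.

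**Example 2.1** Let $m=1$, $L=2$, $f=0$, $F_{11}=3-y$ and $F_{21}=y-2$. Only $y=0$ is feasible. Near $y=2$, the function $\delta_0$ equals $y(3-y)$ on the left and $y$ on the right, and $\theta(2)=0$. So $y=2$ is a strict local minimizer of (2.1) for every $\bar\rho>0$. Both SP-I and SP-II can converge to it, even with second-order points.

A single $P_0$-matrix can cause the same failure.

**Example 2.2** Let $L=1$, $f=(y_1-2)^2$ and $F=(1-y_2,\,1)^T$. Only $y=0$ is feasible. Near $(2,1)$, we have $\delta_0=1+(y_1-1)(1-y_2)$ for $y_2\le1$ and $\delta_0=y_2$ otherwise. Since $\theta(2,1)=0$, this point is a strict local minimizer of (2.1) for every $\bar\rho>0$.

## 3 Reformulations

We identify $\omega$ with the data $(N,M,q)$. Its law $P$ is assumed to have finite second moments, and $\Omega$ is the support of $P$. Define

$$W:=\{w\mid g(w)\le0,\ h(w)=0,\ y\ge0\},\qquad G_i(w):=E[(F_i(w,\omega))_+].$$

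The functions $\theta$ and $G_i$ are finite and convex. Moreover, $G_i(w)=0$ if and only if $F_i(w,\omega)\le0$ for all $\omega\in\Omega$.

For $w\in W$, a recourse exists exactly when $y_iF_i(w,\omega)\le0$ for all $i$ and $\omega$, and the least one is $z=(-F)_+$. As in [13, Section 3], problem (1.1) therefore reduces to

$$\text{minimize}\quad f(w)+\theta(w)\quad\text{subject to}\quad w\in\mathcal F:=\{w\in W\mid y_iG_i(w)=0\ \ \forall i\}.\tag{3.1}$$

In particular, every point of $W$ with $y=0$ is feasible.

For $w^*\in\mathcal F$, let $K(w^*)$ be the convex cone of all vectors

$$\nabla g(w^*)\mu+\nabla h(w^*)\nu+\sum_i(\alpha_ie_i+\beta_i\zeta_i),\qquad\zeta_i\in\partial G_i(w^*),$$

where $0\le\mu\perp g(w^*)$, $\beta\ge0$, and

$$\alpha_i=0\ \text{ if }y_i^*>0,\qquad \beta_i=0\ \text{ if }y^*_i=0,\qquad\alpha_i\le0\ \text{ if }y_i^*=G_i(w^*)=0 .$$

**Definition 3.1** A point $w^*\in\mathcal F$ is *stationary* if $0\in\nabla f(w^*)+\partial\theta(w^*)+K(w^*)$. It is *B-stationary* if

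$$\nabla f(w^*)^Tu+\theta'(w^*;u)\ge0\tag{3.2}$$

for all $u\in T_{\mathcal F}(w^*)$.

For finite $\Omega$, stationarity agrees with [13, Definition 4.1]. Indeed, if $y_i^*>0$, the multipliers of row $i$ in that definition generate the cone spanned by the gradients of the active $F_{\ell i}$. If $y_i^*=0$, they generate $\Re e_i$ when some $F_{\ell i}(w^*)$ is positive, and $-\Re_+e_i$ otherwise.

Stationary points need not exist. For $F=y\in\Re$ and $f=-y$, the only feasible point is not stationary. We therefore also use a multiplier-free form of weak stationarity for vanishing constraints; see [1, 7] for that problem class.

Call an index $i$ *degenerate* if $y_i^*=0$ and $w^*$ is a boundary point of $\{G_i=0\}$. Let $\mathcal T(w^*)$ consist of those $w\in W$ for which

- $y_i=0$ whenever $G_i(w^*)>0$ or $i$ is degenerate;
- $G_i(w)=0$ whenever $y_i^*>0$ or $i$ is degenerate.

**Definition 3.2** Let $W$ be convex. A point $w^*\in\mathcal F$ is *weakly stationary* if (3.2) holds for all $u\in\mathcal T(w^*)-w^*$.

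**Proposition 3.1** *Every stationary point is B-stationary. So is every weakly stationary point without degenerate indices.*

*Proof:* Let $u\in T_{\mathcal F}(w^*)$. Then $u$ satisfies the linearized active constraints of $W$. If $G_i(w^*)>0$, nearby feasible points have $y_i=0$, so $e_i^Tu=0$. If $y_i^*>0$, they have $G_i=0$, so $\zeta_i^Tu\le0$. Thus $u$ has a nonpositive inner product with every element of $K(w^*)$, which proves the first claim.

Without degenerate indices, $\mathcal F$ coincides near $w^*$ with the convex set $\mathcal T(w^*)$. This proves the second claim. ∎

For finite $\Omega$, B-stationarity carries over to (1.1) with the least recourse, because $E[d^Tz]\ge\theta(w)$ at every feasible pair $(w,z)$.

**Definition 3.3** Let $\Omega$ be finite. The *reduced LICQ* holds at $w\in W$ if the gradients of those members of the list $g_j,h_j,y_i,F_{\ell i}$ that vanish at $w$ are linearly independent.

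The MPEC-LICQ of [13, Definition 4.2] uses one copy of $y$ per scenario. It fails whenever $L\ge2$ and some $y_i=0$, since the bounds on two copies of $y_i$ and their two linking equations are dependent. The reduced LICQ is generic, by the usual argument with Sard's theorem (compare [20]).

**Proposition 3.2** *Let $g,h$ be of class $C^\infty$, and let the system defining $W$ satisfy the LICQ throughout $W$. For any $N_\ell,M_\ell$ and almost every $(q_1,\dots,q_L)$, the reduced LICQ holds throughout $W$.*

*Proof:* Fixing the active constraints divides $W$ into finitely many manifolds. On one of them, and for a set $Z$ of pairs $(\ell,i)$, consider the map $w\mapsto((N_\ell x+M_\ell y)_i)_{(\ell,i)\in Z}$. By Sard's theorem, $(-q_{\ell i})_{(\ell,i)\in Z}$ is a regular value for almost every $q$. There are finitely many such maps, and regularity for all of them gives the assertion. ∎

## 4 Smoothed Penalty Methods for General Distributions

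Let $P_k$ be probability measures with finite support in $\Omega$ that converge weakly to $P$ and have bounded second moments. Empirical measures with sample sizes tending to infinity have these properties almost surely. If $\Omega$ is finite, we take $P_k=P$. We also fix sequences $\epsilon_k,\eta_k\in(0,1]$ tending to zero. No relation among their rates and the sample sizes is needed.

Our smoothing of $t_+$ is $\phi_\epsilon(t):=\epsilon\phi(t/\epsilon)$, where

$$\phi(t):=\tfrac16\big(t_+^3-2(t-1)_+^3+(t-2)_+^3\big).$$

It is convex and twice continuously differentiable. It vanishes for $t\le0$ and equals $t-\epsilon$ for $t\ge2\epsilon$. Also, $0\le t_+-\phi_\epsilon(t)\le\epsilon$, $0\le\phi_\epsilon'\le1$ and $0\le\phi_\epsilon''\le1/\epsilon$. On $[1,2]$ we have $1-\phi'(t)=(2-t)^2/2$ and $\phi''(t)=2-t$. Hence

$$\phi_\epsilon'(t)\ge\tfrac12\quad\Longrightarrow\quad\phi_\epsilon''(t)\ge(1-\phi_\epsilon'(t))/\epsilon.\tag{4.1}$$

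Writing $\varphi_k:=\phi_{\epsilon_k}$, define

$$\theta_k:=\sum_id_i\int\varphi_k(-F_i)\,dP_k,\qquad G_{ik}:=\int\varphi_k(F_i)\,dP_k,$$

$$r_k:=\sum_j\varphi_k(g_j)+\sum_j\big(\varphi_k(h_j)+\varphi_k(-h_j)\big)+\sum_i\varphi_k(-y_i),$$

$$D_k:=r_k+\sum_i\varphi_k(y_i)\,G_{ik}.$$

Let $D$ be defined like $D_k$, with $t_+$ and $P$ in place of $\varphi_k$ and $P_k$. Its zero set is $\mathcal F$. We use the following facts.

- **(F1)** On bounded sets, $\theta_k,G_{ik},D_k$ converge uniformly to $\theta,G_i,D$ and have uniformly bounded gradients. If $w^k\to w^*$, cluster points of $\nabla\theta_k(w^k)$ and $\nabla G_{ik}(w^k)$ belong to $\partial\theta(w^*)$ and $\partial G_i(w^*)$, respectively.
- **(F2)** If $G_i(w)=0$, then $G_{ik}(w)=0$. In particular, $D_k=0$ on $\mathcal F$.
- **(F3)** If $g,h$ are of class $C^2$, the Hessians of $\theta_k$ and $D_k$ have norm at most $C/\epsilon_k$ on bounded sets.

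Indeed, the moment bound gives uniform integrability, a common global Lipschitz constant for $\theta_k$ and $G_{ik}$, and (F3). The statement on cluster points follows by taking limits in the subgradient inequality. Fact (F2) holds because $P_k$ is supported in $\Omega$.

Both methods update the penalty parameter by

$$\rho_{k+1}:=\begin{cases}2\rho_k,&D_k(w^k)>\rho_k\epsilon_k,\\ \rho_k,&\text{otherwise}.\end{cases}\tag{4.2}$$

Thus either $\rho_k\to\infty$, or there is a number $\bar\rho$ with

$$\rho_k=\bar\rho,\qquad D_k(w^k)\le\bar\rho\,\epsilon_k\qquad\text{for all large }k.\tag{4.3}$$

In the second case, every accumulation point is feasible by (F1).

The next lemma serves both methods.

**Lemma 4.1** *Along a subsequence, let $w^k\to w^*\in\mathcal F$, let $\pi_k\ge0$, and let the vectors $b^k$ be bounded. Put*

$$\xi^k:=\nabla f(w^k)+\nabla\theta_k(w^k)+\pi_k\big(\nabla D_k(w^k)+D_k(w^k)b^k\big).\tag{4.4}$$

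*(a) If $\{\pi_k\}$ is bounded, then $\{\xi^k\}$ is bounded and its cluster points belong to $\nabla f(w^*)+\partial\theta(w^*)+K(w^*)$.*

*(b) If $g$ is convex, $h$ is affine, and $(\xi^k)^T(v-w^k)\ge-\eta_k\|v-w^k\|$ for all $v\in W$, then $w^*$ is weakly stationary.*

*Proof:* (a) We have $D_k(w^k)\to0$. In $\nabla r_k(w^k)$, the coefficients of the constraint gradients are bounded and have the required signs. They eventually vanish for constraints inactive at $w^*$. The remaining terms of $\nabla D_k(w^k)$ are

$$\varphi_k'(y_i^k)G_{ik}(w^k)\,e_i+\varphi_k(y_i^k)\nabla G_{ik}(w^k).$$

The coefficient of $e_i$ is bounded and tends to zero unless $G_i(w^*)>0$. The second summand has its cluster points in $y_i^*\partial G_i(w^*)$. This proves (a).

(b) Fix $v\in\mathcal T(w^*)$ sufficiently close to $w^*$, let $k$ be large, and set $u^k:=v-w^k$. Since $r_k$ is convex and $r_k(v)=0$, we have $\nabla r_k(w^k)^Tu^k\le-r_k(w^k)$.

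The functions $A:=\varphi_k(y_i)$ and $B:=G_{ik}$ are convex and nonnegative, so

$$\nabla(AB)(w^k)^Tu^k\le A(v)B(w^k)+A(w^k)B(v)-2A(w^k)B(w^k).\tag{4.5}$$

By (F1) and (F2), one of four cases occurs:

- If $i$ is degenerate, then $A(v)=B(v)=0$.
- If $y_i^*>0$, then $B(v)=0$ and $A(v)\le\frac32A(w^k)$.
- If $G_i(w^*)>0$, then $A(v)=0$ and $B(v)\le\frac32B(w^k)$.
- Otherwise $w^*$ is interior to $\{G_i=0\}$, and $B(v)=B(w^k)=0$.

In each case the right-hand side of (4.5) is at most $-\frac12A(w^k)B(w^k)$. Therefore $\nabla D_k(w^k)^Tu^k\le-\frac12D_k(w^k)$. Since $v$ is close to $w^*$, we also have $(b^k)^Tu^k\le\frac12$. Whatever the size of $\pi_k$, it follows that

$$\big(\nabla f(w^k)+\nabla\theta_k(w^k)\big)^Tu^k\ge-\eta_k\|u^k\|.$$

Taking limits gives (3.2) for $u=v-w^*$. Convexity of $\mathcal T(w^*)$ and positive homogeneity extend this to every $v\in\mathcal T(w^*)$. ∎

### 4.1 Weighted penalty method — I

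The first method keeps the constraints of $W$ and uses the objective

$$\Phi_k(w):=f(w)+\theta_k(w)+\rho_k(1+\mathbf 1^Ty)D_k(w).\tag{4.6}$$

On $W$, both $r_k$ and $\nabla r_k$ vanish.

**Algorithm WP-I:**

**Step 1:** Take any $\rho_0\ge1$ and put $k:=0$.

**Step 2:** Find $w^k\in W$ such that $\nabla\Phi_k(w^k)^Tu\ge-\eta_k\|u\|$ for all $u\in T_W(w^k)$.

**Step 3:** Apply (4.2), increase $k$ by one, and return to Step 2.

Any Karush-Kuhn-Tucker point of $\Phi_k$ on $W$ is acceptable in Step 2.

**Definition 4.1** The random matrix $M$ is *jointly semimonotone* if every nonzero $y\ge0$ has an index $i$ with $y_i>0$ and $(M(\omega)y)_i\ge0$ for all $\omega\in\Omega$. The set $W$ is *downward closed* if $(x,y)\in W$ and $0\le y'\le y$ imply $(x,y')\in W$.

For a deterministic matrix this is ordinary semimonotonicity, which includes $P_0$-matrices and copositive matrices [5]. The set $W$ is downward closed whenever $g$ and $h$ depend on $x$ alone. Both conditions hold in Example 2.2 above and in Examples 2.1 and 4.1 of [13].

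**Theorem 4.1** *Let $M$ be jointly semimonotone and $W$ downward closed. Every sequence generated by Algorithm WP-I satisfies*

$$\rho_kD_k(w^k)\le\|\nabla_y(f+\theta_k)(w^k)\|_\infty+\eta_k,\tag{4.7}$$

*and every accumulation point $w^*$ is feasible. Moreover:*

*(a) If $\{\rho_k\}$ is bounded and the system defining $W$ satisfies the MFCQ at $w^*$, then $w^*$ is stationary.*

*(b) If $g$ is convex and $h$ is affine, then $w^*$ is weakly stationary.*

*Proof:* If $y^k=0$, then $D_k(w^k)=0$. Otherwise let $I:=\{i\mid y_i^k>0\}$, and let $\Delta$ be the unit simplex of vectors supported in $I$. For $i\in I$, the set

$$\Delta_i:=\{s\in\Delta\mid(M(\omega)s)_i\ge0\ \ \forall\omega\in\Omega\}$$

is closed. Each $s\in\Delta$ lies in some $\Delta_i$ with $s_i>0$. The Knaster-Kuratowski-Mazurkiewicz lemma [10] states that closed sets with this property have a common point $s$.

Put $u:=(0,s)$. Then

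$$\nabla D_k(w^k)^Tu=\sum_{i\in I}\Big(\varphi_k'(y_i^k)s_iG_{ik}(w^k)+\varphi_k(y_i^k)\int\varphi_k'(F_i(w^k,\omega))\,(M(\omega)s)_i\,dP_k\Big)\ge0 .$$

Since $W$ is downward closed, $-u\in T_W(w^k)$. As $\|s\|\le\mathbf 1^Ts=1$, Step 2 gives

$$\eta_k\ge\nabla\Phi_k(w^k)^Tu\ge\nabla_y(f+\theta_k)(w^k)^Ts+\rho_kD_k(w^k).$$

This proves (4.7). Feasibility follows from (4.7) if $\rho_k\to\infty$, and from (4.3) otherwise.

The gradient $\xi^k:=\nabla\Phi_k(w^k)$ has the form (4.4), with $\pi_k=\rho_k(1+\mathbf 1^Ty^k)$ and $b^k=(0,\mathbf 1)/(1+\mathbf 1^Ty^k)$. Lemma 4.1(b) therefore gives (b).

For (a), let $\xi$ be a cluster point of $\xi^k$ along a subsequence with $w^k\to w^*$. Under the MFCQ, the tangent cones of $W$ near $w^*$ are convex, and limits of normal vectors at $w^*$ are combinations of active constraint gradients with the usual signs [19, Theorem 6.14]. By Step 2, $-\xi^k$ is within $\eta_k$ of the normal cone at $w^k$. Hence $-\xi\in K(w^*)$. Since $K(w^*)$ is a convex cone, Lemma 4.1(a) shows that $w^*$ is stationary. ∎

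No other penalty of fixed shape can enlarge this class of matrices. The proof of the next theorem is in the appendix.

**Theorem 4.2** *Suppose that $M$ is not jointly semimonotone. Then there is an instance of (1.1) with this $M$, with $n=0$ and $W=[0,R]^m$, that has the following property.*

*Let $\Psi:W\to[0,\infty)$ be continuous with zero set $\mathcal F$. Let $\Phi_k$ be any $C^1$ functions and $\rho_k>0$ any numbers such that $\Phi_k/\rho_k\to\Psi$ uniformly on $W$. Then, for large $k$, there are stationary points $y^k$ of $\Phi_k$ on $W$ such that no accumulation point of $\{y^k\}$ is feasible.*

The theorem applies to (4.6) and to the subproblems of SP-I when $\rho_k\to\infty$. Positive definiteness in every scenario does not suffice. The positive definite matrix $\left(\begin{smallmatrix}1&-3\\3&1\end{smallmatrix}\right)$ and its transpose together violate Definition 4.1 at $y=(1,1)$.

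### 4.2 Weighted penalty method — II

To treat arbitrary matrices, we let the shape of the penalty change with $\rho_k$. Suppose that a point $\hat w\in\mathcal F$ is known, for example a point of $W$ with $y=0$. Define

$$S(w):=1+\|w-\hat w\|^2,\qquad \chi_k(t):=t-\phi_{\kappa_k}(t-1),\qquad\kappa_k:=\epsilon_k/\rho_k^4 .$$

For $\rho_k\ge1$, the function $\chi_k$ is concave and nondecreasing. It equals $t$ for $t\le1$, and equals the constant $1+\kappa_k\le2$ for $t\ge3$. The unconstrained subproblem has the objective

$$\Phi_k(w):=f(w)+\theta_k(w)+\rho_k^2\,S(w)\,\chi_k\big(\rho_kD_k(w)\big).\tag{4.8}$$

By (F2), the penalty term vanishes on all of $\mathcal F$. It therefore expresses no preference for $\hat w$ among feasible points.

**Algorithm WP-II:**

**Step 1:** Take any $\rho_0\ge1$ and put $k:=0$.

**Step 2:** Find $w^k\in\Re^{n+m}$ with $\|\nabla\Phi_k(w^k)\|\le\eta_k$.

**Step 3:** Apply (4.2), increase $k$ by one, and return to Step 2.

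We speak of *second-order points* if $f,g,h$ are of class $C^2$ and also $\nabla^2\Phi_k(w^k)\succeq-\eta_kI$ for all $k$. For such data they exist whenever $f$ is bounded below: take a minimizer of the coercive function $\Phi_k+\eta_k\sqrt{1+\|w\|^2}$.

**Theorem 4.3** *Let $\hat w\in\mathcal F$, and let $\{w^k\}$ be generated by Algorithm WP-II.*

*(a) Every accumulation point is feasible.*

*(b) If $\{\rho_k\}$ is bounded, every accumulation point is stationary.*

*Suppose in addition that the $w^k$ are second-order points.*

*(c) If $g$ is convex and $h$ is affine, every accumulation point is weakly stationary.*

*(d) If $\Omega$ is finite, $\{w^k\}$ is bounded, and the reduced LICQ holds at its accumulation points, then $\rho_k$ is eventually constant and $D(w^k)=O(\epsilon_k)$. Every accumulation point is then stationary, and hence B-stationary.*

For the proof, we evaluate functions of $w$ at $w^k$, and $\chi_k$ and its derivatives at $\rho_kD_k(w^k)$. Put

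$$\pi_k:=\rho_k^3S\chi_k',\qquad\sigma_k:=\rho_k^2\chi_k .$$

Differentiation gives

$$\nabla\Phi_k=\nabla f+\nabla\theta_k+\pi_k\nabla D_k+\sigma_k\nabla S\tag{4.9}$$

and, for $C^2$ data,

$$\begin{aligned}u^T\nabla^2\Phi_ku={}&u^T\nabla^2(f+\theta_k)u+\pi_k\,u^T\nabla^2D_ku+2\sigma_k\|u\|^2\\&+\frac{2\pi_k}{S}(\nabla D_k^Tu)(\nabla S^Tu)+\rho_k^4S\chi_k''\,(\nabla D_k^Tu)^2 .\end{aligned}\tag{4.10}$$

We first show that second-order points avoid the region where the truncation has flattened the penalty.

**Lemma 4.2** *Suppose that $\rho_k\to\infty$ and the $w^k$ are second-order points. Along any bounded subsequence, for all large $k$,*

$$\pi_k\ge\tfrac12\rho_k^3,\qquad0\le\sigma_k\le2\pi_kD_k(w^k).\tag{4.11}$$

*Proof:* Since $S\ge1$ and $0\le\chi_k(t)\le t$ for $t\ge0$, it suffices to show that $\chi_k'>\frac12$ eventually. Suppose instead that $\chi_k'\le\frac12$ along a bounded subsequence. Then $\rho_kD_k>1$ and $\rho_k^2\le\sigma_k\le2\rho_k^2$.

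We have $D_k(\hat w)=0$, and the $D_k$ are uniformly Lipschitz on bounded sets. Hence

$$\|\nabla S\|=2\|w^k-\hat w\|\ge\frac1{C\rho_k},\qquad\sigma_k\|\nabla S\|\ge\frac{\rho_k}{C}.$$

In (4.9), the vectors $\nabla\Phi_k$, $\nabla f$ and $\nabla\theta_k$ are bounded. So $\pi_k\|\nabla D_k\|\ge\rho_k/C$ for large $k$. Using $\|\nabla D_k\|\le C$ and $\pi_k\le C\rho_k^3$, we obtain

$$\pi_k\ge\frac{\rho_k}{C},\qquad\|\nabla D_k\|\ge\frac{1}{C\rho_k^2}.\tag{4.12}$$

Take $u=\nabla D_k/\|\nabla D_k\|$ in (4.10). By (4.1), $\chi_k''\le-\chi_k'/\kappa_k$. The last term of (4.10) is thus at most

$$-\frac{\rho_k\pi_k}{\kappa_k}\|\nabla D_k\|^2\le-\frac{\pi_k\rho_k}{C\epsilon_k}.$$

By (F3) and (4.12), the other terms sum to at most $C\pi_k(1/\epsilon_k+\rho_k)$. This is $o(\pi_k\rho_k/\epsilon_k)$, because $\rho_k\to\infty$ and $\epsilon_k\to0$. Hence $u^T\nabla^2\Phi_ku\to-\infty$, a contradiction. ∎

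*Proof of Theorem 4.3:* (a) By (4.3), we may assume $\rho_k\to\infty$. Suppose that a subsequence converges to an infeasible point $w^*$. Along it $\rho_kD_k\to\infty$, so eventually $\pi_k=0$ and $\sigma_k\ge\rho_k^2$. Dividing (4.9) by $\sigma_k$ gives $\nabla S(w^*)=0$. Thus $w^*=\hat w\in\mathcal F$, a contradiction.

(b) By (4.3), $\rho_kD_k<1$ for large $k$. Then $\pi_k=\bar\rho^3S$ and $\sigma_k=\pi_kD_k/S$. So (4.9) has the form (4.4) with $b^k=\nabla S/S$. Since $\nabla\Phi_k\to0$, Lemma 4.1(a) gives the assertion.

(c) Along a convergent subsequence, (4.9) has the form (4.4) with bounded $b^k$. For bounded $\{\rho_k\}$ this was just shown, and otherwise it follows from (4.11). The limit is feasible by (a), so Lemma 4.1(b) applies.

(d) Suppose that $\rho_k$ is doubled infinitely often. Pass to a subsequence of those iterations with $w^k\to w^*$. Then $w^*\in\mathcal F$ by (a), and

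$$\rho_k\epsilon_k<D_k(w^k)\to0 .\tag{4.13}$$

By (4.11), $\pi_k\to\infty$ and $\sigma_k/\pi_k\to0$. Dividing (4.9) by $\pi_k$ gives $\nabla D_k(w^k)\to0$. We reach a contradiction in three steps.

(d1) Let $c$ range over the list $g_j,h_j,y_i,F_{\ell i}$, and call $c$ *active* if $c(w^*)=0$. The chain rule gives $\nabla D_k=\sum_c\gamma_c^k\nabla c(w^k)$, where

$$\begin{aligned}\gamma^k_{g_j}&=\varphi_k'(g_j),&\gamma^k_{h_j}&=\varphi_k'(h_j)-\varphi_k'(-h_j),\\ \gamma^k_{y_i}&=\varphi_k'(y_i)G_{ik}-\varphi_k'(-y_i),&\gamma^k_{F_{\ell i}}&=p_\ell\,\varphi_k(y_i)\varphi_k'(F_{\ell i}).\end{aligned}$$

Feasibility of $w^*$ implies $\gamma_c^k\to0$ for every inactive $c$. Since $\nabla D_k\to0$, the reduced LICQ now gives

$$\gamma_c^k\to0\qquad\text{for every }c.\tag{4.14}$$

(d2) The function $D_k$ is a sum of a fixed number of terms, namely those of $r_k$ and the products $p_\ell\varphi_k(y_i)\varphi_k(F_{\ell i})$. By (4.13), along a further subsequence one fixed term exceeds $\rho_k\epsilon_k/C$. Its factors are bounded and $\rho_k\to\infty$. So every argument of $\varphi_k$ in that term eventually exceeds $2\epsilon_k$.

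If the term belonged to $r_k$, the corresponding coefficient would satisfy $|\gamma_c^k|=1$, contrary to (4.14). Hence there is a fixed pair $(\ell,i)$ with

$$y_i^k>2\epsilon_k,\qquad F_{\ell i}(w^k)>2\epsilon_k.\tag{4.15}$$

For this pair, (4.14) reads $\varphi_k(y_i^k)\to0$ and $G_{ik}(w^k)\to0$. Thus $y_i^*=0$ and $G_i(w^*)=0$. Together with (4.15), the latter gives $F_{\ell i}(w^*)=0$. So $y_i$ and $F_{\ell i}$ are both active.

(d3) By the reduced LICQ, there are bounded vectors $u^k$ such that

$$e_i^Tu^k=1,\qquad\nabla F_{\ell i}^Tu^k=-1,\qquad\nabla c(w^k)^Tu^k=0\ \text{ for all other active }c.$$

For large $k$ and every $c$, either $|c(w^k)|>2\epsilon_k$ or $\nabla c(w^k)^Tu^k=0$. All terms containing $\varphi_k''$ therefore vanish in the direction $u^k$. Consequently $(u^k)^T\nabla^2\theta_ku^k=0$, and

$$(u^k)^T\nabla^2D_ku^k=\sum_c\gamma_c^k\,(u^k)^T\nabla^2c\,u^k+2\sum_{l,j}p_l\,\varphi_k'(y_j)\varphi_k'(F_{lj})\,(e_j^Tu^k)(\nabla F_{lj}^Tu^k).$$

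The first sum tends to zero by (4.14). In the second sum, every term with $(l,j)\ne(\ell,i)$ vanishes for large $k$:

- If $F_{lj}(w^*)<0$, then $\varphi_k'(F_{lj})=0$.
- If $F_{lj}(w^*)=0$, then $\nabla F_{lj}^Tu^k=0$.
- If $F_{lj}(w^*)>0$, then $y_j^*=0$, and $j\ne i$ because $G_i(w^*)=0$. Hence $e_j^Tu^k=0$.

It follows that $(u^k)^T\nabla^2D_ku^k\to-2p_\ell$. Divide (4.10) by $\pi_k$, and use $\chi_k''\le0$, $\sigma_k/\pi_k\to0$ and $\nabla D_k\to0$. We obtain

$$\limsup_k\ \pi_k^{-1}(u^k)^T\nabla^2\Phi_ku^k\le-2p_\ell<0 .$$

This contradicts $\nabla^2\Phi_k\succeq-\eta_kI$.

Thus (4.3) holds. Since $P_k=P$, we have $D\le D_k+C\epsilon_k$ on bounded sets, so $D(w^k)=O(\epsilon_k)$. Part (b) and Proposition 3.1 complete the proof. ∎

The hypotheses of part (d) can be replaced by conditions on the data alone.

**Corollary 4.1** *Let $\Omega$ be finite. Let $f$ be of class $C^2$ with $\|\nabla f(w)\|\le C(1+\|w\|)$, and let $g,h$ be of class $C^\infty$. Suppose that the system defining $W$ includes upper and lower bounds on all variables, satisfies the LICQ throughout $W$, and has a solution $\hat w$ with $\hat y=0$.*

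*Then, for arbitrary $N_\ell,M_\ell$ and almost every $(q_1,\dots,q_L)$, every run of Algorithm WP-II with second-order points has bounded iterates and bounded penalty parameters. All its accumulation points are feasible, stationary and B-stationary.*

*Proof:* By Proposition 3.2 and Theorem 4.3, it suffices to show that $\{w^k\}$ is bounded. Because of the bounds on the variables, the sets $\{r_k\le1\}$ are uniformly bounded. This settles case (4.3).

Let $\rho_k\to\infty$. For large $k$ with $r_k(w^k)>1$, we have $\pi_k=0$ and $\sigma_k\ge\rho_k^2$. The gradients $\nabla\theta_k$ are globally bounded, so (4.9) gives $2\rho_k^2\|w^k-\hat w\|\le C(1+\|w^k\|)$. These iterates are therefore bounded as well. ∎

## 5 Conclusions

We have removed the feasibility hypothesis from the convergence theory of smoothed penalty methods for (1.1) by modifying the penalty. For downward closed constraints, a linear weight suffices precisely on the class of jointly semimonotone matrices. Given one feasible point, a weighted and truncated penalty suffices for arbitrary matrices and smooth constraints.

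The bound on the penalty parameter is proved only for finitely many scenarios, with second-order points, bounded iterates and the reduced LICQ. For general distributions with convex $g$ and affine $h$, we obtain weak stationarity, which is B-stationarity in the absence of degenerate indices. We report no numerical experiments, and the conditioning of (4.8) for large $\rho_k$ remains to be studied.

## References

[1] W. Achtziger and C. Kanzow, *Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications*, Mathematical Programming, 114 (2008), 69–99.

[2] M. Anitescu, *Global convergence of an elastic mode approach for a class of mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 16 (2005), 120–145.

[3] M. Anitescu, P. Tseng and S.J. Wright, *Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties*, Mathematical Programming, 110 (2007), 337–371.

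[4] E.G. Birgin and J.M. Martínez, *Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity*, arXiv:2611.08404, 2026.

[5] R.W. Cottle, J.S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[6] M.V. Dolgopolik, *A unifying theory of exactness of linear penalty functions*, Optimization, 65 (2016), 1167–1202.

[7] M. Benko and H. Gfrerer, *An SQP method for mathematical programs with vanishing constraints with strong convergence properties*, arXiv:1611.08202, 2016.

[8] Z. Hu, X. Liu, S. Zeng and J. Zhang, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888, 2026.

[9] A. Ambrosetti and P.H. Rabinowitz, *Dual variational methods in critical point theory and applications*, Journal of Functional Analysis, 14 (1973), 349–381.

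[10] B. Knaster, C. Kuratowski and S. Mazurkiewicz, *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe*, Fundamenta Mathematicae, 14 (1929), 132–137.

[11] D.E. Koditschek and E. Rimon, *Robot navigation functions on manifolds with boundary*, Advances in Applied Mathematics, 11 (1990), 412–442.

[12] G.H. Lin, X. Chen and M. Fukushima, *Solving stochastic mathematical programs with equilibrium constraints via approximation and smoothing implicit programming with penalization*, Mathematical Programming, 116 (2009), 343–368.

[13] G.H. Lin and M. Fukushima, *A class of stochastic mathematical programs with complementarity constraints: reformulations and algorithms*, Journal of Industrial and Management Optimization, 1 (2005), 99–122. Numbering refers to the manuscript of July 18, 2003.

[14] G.H. Lin and M. Fukushima, *Monte Carlo sampling and penalty method for stochastic mathematical programs with complementarity constraints and recourse*, Technical Report 2005-005, Department of Applied Mathematics and Physics, Kyoto University, 2005.

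[15] Y. Liu, H. Xu and J.J. Ye, *Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints*, Mathematics of Operations Research, 36 (2011), 670–694.

[16] Z. Lu and Y. Zhang, *An augmented Lagrangian approach for sparse principal component analysis*, Mathematical Programming, 135 (2012), 149–193.

[17] S. Lucidi, *New results on a continuously differentiable exact penalty function*, SIAM Journal on Optimization, 2 (1992), 558–574.

[18] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[19] R.T. Rockafellar and R.J-B Wets, Variational Analysis, Springer, 1998.

[20] S. Scholtes and M. Stöhr, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Mathematics of Operations Research, 26 (2001), 851–863.

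[21] J. Wang, A. Themelis and P. Patrinos, *A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints*, arXiv:2610.18048, 2026.

## Appendix: Proof of Theorem 4.2

(a) We first construct an instance with a disconnected feasible set. By assumption, there is a nonzero $\bar y\ge0$ such that each $i$ in $I:=\{i\mid\bar y_i>0\}$ has $(M(\omega)\bar y)_i<0$ for some $\omega\in\Omega$. Since $\Omega$ is the support, each of these inequalities holds with positive probability. Take $R\ge\|\bar y\|_\infty$ and define

$$q_i(\omega):=\begin{cases}-(M(\omega)\bar y)_i,&i\in I,\\1,&i\notin I.\end{cases}$$

Both $0$ and $\bar y$ are feasible. Moreover, $G_i(0)=E[(q_i)_+]>0$ for every $i$, so $0$ is isolated in $\mathcal F$.

Choose $t\in(0,\|\bar y\|)$ such that $\Sigma:=\{y\in W\mid\|y\|=t\}$ contains no feasible point. Then $\Psi\ge3\tau$ on $\Sigma$ for some $\tau>0$. For large $k$, the function $\Psi_k:=\Phi_k/\rho_k$ satisfies $|\Psi_k-\Psi|<\tau$ on $W$. Hence

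$$\Psi_k(0)<\tau,\qquad\Psi_k(\bar y)<\tau,\qquad\min_\Sigma\Psi_k>2\tau .$$

(b) We now use the mountain pass argument [9] on $W$. Fix such a $k$. Let $a$ be the infimum, over all continuous paths in $W$ from $0$ to $\bar y$, of the maximum of $\Psi_k$ on the path. Every path meets $\Sigma$, so $a>2\tau$.

Suppose that the compact set $U:=\{y\in W\mid\Psi_k(y)\ge2\tau\}$ contains no stationary point of $\Psi_k$ on $W$. Let $\Pi$ be the projection onto $W$, and put

$$V(y):=\Pi(y-\nabla\Psi_k(y))-y,\qquad \lambda(y):=\min\{1,(\Psi_k(y)-\tau)_+/\tau\}.$$

The field $V$ is continuous and vanishes only at stationary points. So there is $\gamma>0$ with $\nabla\Psi_k^TV\le-\|V\|^2\le-2\gamma$ on $U$.

For $s\in(0,1]$, the continuous map $y\mapsto y+s\lambda(y)V(y)$ sends $W$ into itself and fixes $0$ and $\bar y$. If $s$ is small enough, it lowers $\Psi_k$ by at least $s\gamma$ on $U$, and it sends $W\setminus U$ into $\{\Psi_k\le(a+2\tau)/2\}$. It therefore turns a path with maximum below $a+s\gamma$ into a path with maximum below $a$. This contradicts the definition of $a$.

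Thus $\Phi_k$ has a stationary point $y^k\in U$, and $\Psi(y^k)>\tau$. Every accumulation point of $\{y^k\}$ satisfies $\Psi\ge\tau$ and is infeasible. ∎
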